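\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bla}{\boldsymbol{\lambda}}
\newcommand{\done}{\hfill$\square$\medskip}

\title{\bf Mark-specific treatment effects under covariate-dependent censoring: the minimax exponent and adaptive estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qu, Lv and Sun estimate the effect of a treatment on a failure time that carries a continuous mark, seen only at failure. For a randomized trial with independent censoring they obtain the uniform rate $(\log n/n)^{2/5}$ and a normal limit. We let censoring and treatment depend on $d$ covariates with an arbitrary distribution on the unit cube. Suppose that the law of the failure time and the mark has smoothness $\gamma$ in the mark and $\beta$ in the covariates, and that the censoring and treatment laws have smoothness $\alpha$ in the covariates. For all $\alpha,\beta,\gamma>0$, we prove that the minimax exponent under uniform loss is
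\[
\min\Big\{\frac{\gamma}{2\gamma+1},\ \frac{\alpha+\beta\gamma/(\gamma+1)}{d+\beta}\Big\}.
\]
For $\gamma=2$, the rate $(\log n/n)^{2/5}$ and the normal limit are retained if $5\alpha/2+2\beta/3>d$, and no estimator has that rate if $5\alpha/2+2\beta/3<d$. Our estimator replaces the Kaplan--Meier weights by weights that require no knowledge of $\alpha$, $\beta$ or $\gamma$. The lower bound already holds in a randomized trial with a known covariate distribution.
\end{abstract}

\noindent{\it Keywords:} Dependent censoring; Moment matching; Redistribution to the right; Survival data.

\section{Introduction}

In HIV prevention trials, an infection comes with a measurement on the infecting virus, such as its resistance to the antibody under study. This measurement is called a mark, and it is unavailable for a censored subject. An analysis of treatment effects by mark therefore depends on how the censored subjects are accounted for.

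\subsection{Motivation and contributions}

Let $T(a,v)$ be the potential failure time under treatment $a\in\{0,1\}$ and mark $v\in[0,1]$. \citet{QLS} introduced the effect
\[
\tau(v)=\tau_1(v)-\tau_0(v),\qquad \tau_a(v)=\E[T(a,v)],
\]
and estimated it by kernel smoothing with Kaplan--Meier weights. Their Theorem 1 bounds the uniform error by $O_p\{\sqrt{\log n/(nh)}+h^2+n^{-1/2}\}$, where $h$ is the bandwidth. Their Theorem 2 gives a normal limit. Both assume randomization, and censoring that is independent of the outcome within each arm. They leave covariates and observational studies open.

If a baseline covariate predicts both dropout and failure, the Kaplan--Meier weights are in general wrong, even in a randomized trial. We ask when the conclusions of the two theorems can still be reached, and what the best rate is when they cannot. Like \citet{QLS}, we assume that the probability of remaining uncensored and the density of the mark are bounded below. We assume no lower bound on the density of the failure time or on the probability of being at risk. With $\alpha,\beta,\gamma$ as in the abstract, put
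\begin{equation}\label{rho}
\kappa=\frac{\gamma}{\gamma+1},\qquad \rho=\frac{\alpha+\kappa\beta}{d+\beta}.
\end{equation}
There are three contributions.

First, we construct weights under which the kernel estimator has uniform error of order $\sqrt{\log n/(nh)}+h^\gamma+n^{-\rho+o(1)}$. The weights use neither the marks nor the smoothness indices, and the bandwidth can be chosen from the data.

Second, when $\rho>\gamma/(2\gamma+1)$, we show that the estimator is uniformly equivalent to the one that knows the treatment and censoring probabilities. This gives a normal limit and confidence intervals. Without covariates, the rate and the limiting variance are those of \citet{QLS}.

Third, we prove a lower bound with the same exponent. Thus $\rho=\gamma/(2\gamma+1)$ is the exact threshold for the one-dimensional rate.

The form of $\rho$ has the following informal explanation. Late in follow-up, the fraction at risk may be as small as $\delta^\beta$, and it can then change by a constant factor within a covariate cube of side $\delta$. At $\delta=n^{-1/(d+\beta)}$ such a cube holds about one survivor, and the censoring probability is uncertain by $\delta^\alpha$. The marks of the survivors may also be concentrated, with density as high as $\delta^{\kappa\beta}$. The product of these two quantities is $n^{-\rho}$.

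\subsection{Related works}

For marked survival data, \citet{HL} estimated the joint law of time and mark under independent censoring, and \citet{SGM} included covariates through a proportional hazards model. Uniform limit laws for censoring-weighted kernel regression are given by \citet{MV}.

Covariate-dependent censoring is usually handled by augmented weighting \citep{RR}. The closest result of this kind that we know is by \citet{WC}, for a dose-response curve with a censored dose. They assume a conditional density bounded away from zero, and their error bound contains products of uniform nuisance errors. For uncensored data, such products can be improved by higher-order influence functions \citep{RLTV,BK}, or by fitting the nuisance functions on separate samples \citep{NR}. These results do not give the minimax rate of the present problem. We show in Section \ref{sec:opt} that the product of the usual nuisance rates can be beaten for some smoothness indices and is unattainable for others. To our knowledge, the exponent $\rho$ is new.

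We use several known ideas. Our weights descend from the redistribution algorithm of \citet{Efron} and its version with markers \citep{Malani}. The use of two disjoint sets of neighbors is an analogue of the separate samples of \citet{NR}. The neighbors are chosen as barycentric spanners \citep{AK}. The lower bound uses priors with matching moments, as in \citet{LNS} and, for discrete confounders, \citet{ZBHK}. As in \citet{KBRW}, it places the covariates where the perturbations are flat.

\subsection{Organization of the article}

Section \ref{sec:est} gives the conditions and the estimator, Section \ref{sec:asy} its asymptotic properties, and Section \ref{sec:bw} a bandwidth rule. Section \ref{sec:opt} contains the lower bound, and Section \ref{sec:con} lists what remains open. All proofs are in the Appendix.

\section{Main results}

\subsection{Identification and estimation}\label{sec:est}

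Let $X\in[0,1]^d$ be the covariates, $A$ the treatment, $T$ the failure time, $V$ the mark and $C$ the censoring time. Time is scaled so that $T\in[0,1]$. We observe $n$ independent copies of $(X,A,Y,\Delta,\Delta V)$, where $Y=\min(T,C)$ and $\Delta=I(T\le C)$. Let $f_a(t,v|x)$ be the density of $(T,V)$ given $A=a$ and $X=x$, and define
\[
G_a(t,x)=\PP(A=a,\,C\ge t\mid X=x),\qquad q_{aj}(v)=\E\int_0^1t^jf_a(t,v|X)\,dt\quad(j=0,1).
\]
The target is $\tau=\tau_1-\tau_0$ on an interval $[b_L,b_U]$ with $0<b_L<b_U<1$, where
\begin{equation}\label{target}
\tau_a(v)=q_{a1}(v)/q_{a0}(v).
\end{equation}
We write $\|\cdot\|_\infty$ for the supremum norm on this interval.

In a randomized trial, \eqref{target} equals $\E[T\mid A=a,V=v]$, the quantity that \citet{QLS} identify with $\E[T(a,v)]$. For an observational study, let $V(a)$ be the potential mark and $T(a)=T(a,V(a))$. Under consistency and independence of $A$ and $(T(a),V(a))$ given $X$, \eqref{target} equals $\E[T(a)\mid V(a)=v]$. This is again $\E[T(a,v)]$ when the mark is ignorable, that is, when $V(a)$ is independent of $T(a,v)$. Our results concern \eqref{target} and make no further use of the causal assumptions.

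For $s>0$, let $\|\cdot\|_s$ be the H\"older norm. It is the largest of the supremum norms of the partial derivatives of order at most $\lceil s\rceil-1$, and of the H\"older constants, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$. The next two conditions are required for both arms and all values of the arguments.

\medskip\noindent{\bf Condition 1} (Identification). $C$ is independent of $(T,V)$ given $(A,X)$. Also $G_a(1,x)\ge1/M$ and $q_{a0}(v)\ge1/M$.

\medskip\noindent{\bf Condition 2} (Smoothness). $\|f_a(t,\cdot|x)\|_\gamma\le M$ and $\|f_a(t,v|\cdot)\|_\beta\le M$. For some probability measure $\nu_a$ and some $\phi_a\ge0$ with $\|\phi_a(u,\cdot)\|_\alpha\le M$,
\[
1-G_a(t,x)=\int_{[0,t)}\phi_a(u,x)\,\nu_a(du),\qquad 0<t\le1 .
\]

\noindent{\bf Condition 3} (Kernel and bandwidth). $K$ is Lipschitz and supported on $[-1,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for integers $1\le j<\gamma$. With $\Lambda_n=\exp\{(\log n)^{2/3}\}$, the bandwidth satisfies $\Lambda_n/n\le h\le1/\Lambda_n$.

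\medskip
Let $\mathcal P$ be the class of laws satisfying Conditions 1 and 2. The law of $X$ is unrestricted, and no smoothness in time is needed. The measure $\nu_a$ is unknown and may have atoms. Its atom at zero accounts for assignment to the other arm. The range in Condition 3 eventually contains $h=n^{-c}$ for each $0<c<1$.

The setting of \citet{QLS} is the case of a constant $X$ and $\gamma=2$. There $\alpha$ and $\beta$ can be taken as large as we like. Their positivity condition yields ours, because censoring beyond the support of $T$ can be moved to time 1 without changing the data.

We now construct the weights for a fixed arm $a$. We need an elementary fact. Every compact subset of a finite-dimensional space contains a basis of its span in which all its elements have coefficients in $[-1,1]$. Indeed, one can maximize the absolute determinant and apply Cramer's rule. Such a basis is called a \emph{spanner}.

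Put $\ell=\lceil\log n\rceil$. Let $\Pi_0$ and $\Pi$ be the spaces of polynomials in $x$ of degree at most $\ell$ and $\ell^{2d+5}$, respectively. Set
\[
r=\dim\Pi,\qquad k=r^3\ell^{16},\qquad J=\lceil\ell^{3/5}\rceil .
\]
For $j=1,\dots,J$, the cubes of \emph{level} $j$ form the dyadic partition of $[0,1]^d$ with side $2^{-j\lceil\sqrt\ell\rceil}$. A spanner of a set of subjects means a spanner of their evaluation functionals $\pi\mapsto\pi(X_i)$ on $\Pi$. It has at most $r$ members.

Regard subjects with $A_i\ne a$ as censored at time zero, and break ties among censoring times uniformly at random. Every subject starts with weight $W_i=1$. At each censoring, perform the following steps, where $\cR$ is the set of subjects at risk just before it. Unspecified choices are made by a fixed rule that uses only $\cR$ and the covariates.

\medskip\noindent\emph{Step 1 (types).} For each cube $B$ of each level, let $I_B=\{i\le n:X_i\in B\}$. Let $\mathcal E_B$ be the family of sets $\{i\in I_B:\pi(X_i)>0\}$ with $\pi\in\Pi_0$. Let $\mathcal S_B$ be the compact convex set of nonnegative vectors $(s(X_i))_{i\in I_B}$, $s\in\Pi_0$, such that
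\begin{equation}\label{feas}
\sum_{i\in E}s(X_i)\le\ell^{d+2}\,(1+|E\cap\cR|)\qquad\text{for all }E\in\mathcal E_B .
\end{equation}
Let $\bar s_{B,i}$ be the maximum of the $i$th coordinate over $\mathcal S_B$. The \emph{label} of $i$ in $B$ is $\lceil\log_2\bar s_{B,i}\rceil$. The \emph{type} of a subject is the list of its $J$ labels, one for each level.

\medskip\noindent\emph{Step 2 (contrasts).} Start with a pool equal to $\cR$, and visit the levels in the order $J,J-1,\dots,1$. At each level, group the pool by cube and type. As long as a group has at least $4kr$ members, carry out the following round.

Divide the group into \emph{blocks} with sizes between $4kr$ and $8kr$. In each block, select a spanner, then a spanner of the remaining members, and so on, $2k$ times in all. The selected members are \emph{donors} and stay in the pool. Every other member $l$ is \emph{served} and leaves the pool. Each of the $2k$ spanners gives a vector $\be_l-\sum_jc_j\be_j$ that is orthogonal to $(\pi(X_i))_{i\le n}$ for every $\pi\in\Pi$. Here $\be_j$ is the $j$th unit vector, $j$ ranges over the spanner, and $|c_j|\le1$. Let $\by_l$ be the average of the first $k$ of these vectors, and $\bz_l$ the average of the last $k$.

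Let $\cL$ be the pool left after level 1, and put $\by_l=\bz_l=\be_l$ for $l\in\cL$.

\medskip\noindent\emph{Step 3 (update).} Form the matrix
\begin{equation}\label{D}
D=\sum_{l\in\cR}W_l\,\by_l\bz_l^\top .
\end{equation}
If $i$ is the subject being censored, replace $W_j$ by $W_j-D_{ij}$ for every $j\in\cR$.

\medskip
The supports of $\by_l$ and $\bz_l$ meet only at $l$. Hence $D_{ii}=W_i$, and a censored subject ends with weight zero. In the analysis, $\by_l$ removes a polynomial approximation to the censoring hazard, and $\bz_l$ removes one to the expected contribution of a survivor. The latter is a ratio whose denominator, the survival probability, may vanish. Step 1 sorts the subjects by the size of this denominator, which makes polynomial approximation possible.

Let $W_{ai}$ be the final weights and $K_h(u)=K(u/h)/h$. Define
\[
\widehat q_{aj}(v)=\frac1n\sum_{i:\,A_i=a,\,\Delta_i=1}W_{ai}Y_i^jK_h(V_i-v),\qquad
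\widehat\tau_a=\frac{\widehat q_{a1}}{\widehat q_{a0}},\qquad\widehat\tau=\widehat\tau_1-\widehat\tau_0 .
\]
The ratio is clipped to $[0,1]$, and is set to zero if its denominator vanishes.

\subsection{Asymptotic properties}\label{sec:asy}

Let $q^*_{aj}$ be defined like $\widehat q_{aj}$, with the true weights $1/G_a(Y_i,X_i)$ in place of $W_{ai}$. Below, $n_0$ depends only on $d,\alpha,\beta,\gamma,M,K,b_L,b_U$.

\begin{proposition}\label{prop:oracle}
Assume Conditions 1--3 and $n\ge n_0$. With probability at least $1-n^{-3}$, for all $a,j\in\{0,1\}$,
\[
\|\widehat q_{aj}-q^*_{aj}\|_\infty\le\frac{1}{(\log n)^3\sqrt{nh}}+\Lambda_nn^{-\min(\rho,\kappa)} .
\]
\end{proposition}

This comparison yields the uniform rate.

\begin{theorem}\label{thm:rate}
Assume Conditions 1--3 and $n\ge n_0$. There is a constant $c_1$, depending only on $M$ and $K$, such that with probability at least $1-n^{-2}$,
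\[
\|\widehat\tau-\tau\|_\infty\le c_1\Big(\sqrt{\frac{\log n}{nh}}+h^\gamma+\Lambda_nn^{-\rho}\Big).
\]
\end{theorem}

The last term is the cost of not knowing $G_a$. Since $\Lambda_n=n^{o(1)}$, it is negligible when $\rho>\gamma/(2\gamma+1)$, that is, when
\begin{equation}\label{thr}
\frac{2\gamma+1}{\gamma}\,\alpha+\frac{\gamma}{\gamma+1}\,\beta>d .
\end{equation}
The same condition gives asymptotic normality. Put $\tau_{a,h}=\E q^*_{a1}/\E q^*_{a0}$ and $b_h=\tau_{1,h}-\tau_{0,h}-\tau$.

\begin{theorem}\label{thm:clt}
Assume Conditions 1--3, \eqref{thr} and $nh^{2\gamma+1}=O(\log n)$. For each $v\in[b_L,b_U]$, we have $b_h(v)=O(h^\gamma)$ and
\[
\sqrt{nh}\,\{\widehat\tau(v)-\tau(v)-b_h(v)\}\stackrel{d}{\longrightarrow}N(0,\sigma^2(v)),
\]
where
\[
\sigma^2(v)=\Big(\int K^2\Big)\sum_{a=0}^1\frac1{q_{a0}(v)^2}\,\E\int_0^1\frac{\{t-\tau_a(v)\}^2f_a(t,v|X)}{G_a(t,X)}\,dt .
\]
A consistent estimator of $\sigma^2(v)$ is
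\[
\widehat\sigma^2(v)=\frac hn\sum_{a=0}^1\frac{1}{\widehat q_{a0}(v)^{2}}\sum_{i:\,A_i=a,\,\Delta_i=1}W_{ai}^2\{Y_i-\widehat\tau_a(v)\}^2K_h(V_i-v)^2 .
\]
\end{theorem}

Wald intervals with standard error $\widehat\sigma(v)/\sqrt{nh}$ are therefore asymptotically valid when $nh^{2\gamma+1}\to0$. For constant $X$, $\sigma^2(v)$ is the variance of \citet{QLS}. If $K$ is symmetric and the $q_{aj}$ are twice continuously differentiable, a Taylor expansion gives
\[
b_h=\frac{h^2}{2}\Big(\int u^2K(u)\,du\Big)\sum_{a=0}^1(2a-1)\Big(\tau_a''+\frac{2\tau_a'q_{a0}'}{q_{a0}}\Big)+o(h^2).
\]
The second summand is the usual design bias of a local constant fit. It is missing from the bias stated by \citet{QLS}, but this has no effect on their undersmoothed intervals.

\subsection{Bandwidth selection}\label{sec:bw}

We use the rule of \citet{Lepski}. Let $\mathcal H$ be the set of integer powers of 2 in $[\Lambda_n/n,1/\Lambda_n]$, and write $\widehat\tau^{h}$ for the estimator with bandwidth $h$. Fix $c_2\ge4c_1$. Let $\widehat h$ be the largest $h\in\mathcal H$ such that
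\[
\|\widehat\tau^{h}-\widehat\tau^{h'}\|_\infty\le c_2\sqrt{\log n/(nh')}\qquad\text{for all }h'\in\mathcal H,\ h'\le h .
\]
This requires only upper bounds on $M$ and, for the choice of kernel, on $\gamma$.

\begin{proposition}\label{prop:adapt}
If $K$ satisfies Condition 3, then
\[
\sup_{\mathcal P}\E\|\widehat\tau^{\widehat h}-\tau\|_\infty=O\big\{(\log n/n)^{\gamma/(2\gamma+1)}+\Lambda_nn^{-\rho}\big\}.
\]
\end{proposition}

\section{Optimality of the rate}\label{sec:opt}

Let $\mathfrak R_n=\inf_{\widetilde\tau}\sup_{\mathcal P}\E\|\widetilde\tau-\tau\|_\infty$, where the infimum is over all estimators, possibly randomized.

\begin{theorem}\label{thm:lower}
Let $d\ge1$, $\alpha,\beta,\gamma>0$ and $M\ge4$. There is $c_3>0$ such that, for all large $n$,
\[
\mathfrak R_n\ge c_3\Big\{\Big(\frac{\log n}{n}\Big)^{\gamma/(2\gamma+1)}+n^{-\rho}e^{-20\sqrt{\log n}}\Big\}.
\]
The bound holds even if $A$ is a fair coin independent of $X$, and $X$ has a known law, depending on $n$, with density at most $2^d$.
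\end{theorem}

Together with Proposition \ref{prop:adapt}, this gives
\[
\mathfrak R_n\asymp(\log n/n)^{\gamma/(2\gamma+1)}\ \text{ if \eqref{thr} holds},\qquad
\mathfrak R_n=n^{-\rho+o(1)}\ \text{ otherwise}.
\]
The failure densities in the proof have bounded time derivatives of every fixed order. Smoothness in time, which \citet{QLS} assume, would therefore not improve the exponent.

We end with a comparison for $\gamma=2$. The usual nonparametric rates for the two nuisance functions have product $n^{-\rho_0}$, where $\rho_0=\alpha/(2\alpha+d)+\beta/(2\beta+d)$. As $\beta\to0$, the requirement $\rho_0\ge2/5$ tends to $\alpha\ge2d$, whereas \eqref{thr} needs only $\alpha\ge2d/5$. On the other hand, if $\alpha=\beta<d/4$, then $\rho<\min(\rho_0,2/5)$. In that range no estimator satisfies a bound of the familiar doubly robust form $(\log n/n)^{2/5}+n^{-\rho_0+o(1)}$ over $\mathcal P$.

\section{Conclusion}\label{sec:con}

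We have found the minimax exponent for the mark-specific treatment effect under covariate-dependent censoring, and an adaptive estimator that attains it. Three questions remain. First, at and below the threshold, our bounds differ by a factor $n^{o(1)}$. Second, the covariate density in the lower bound vanishes on part of the cube, and we have not proved the same bound for densities bounded away from zero. Third, our block sizes are large powers of $\log n$, chosen to make the proof simple. The estimator establishes what is attainable, and a version for realistic sample sizes needs further work.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

We first prove five lemmas, and then the results in the order in which they were stated.

\subsection*{Notation and tools}

Throughout, $n$ is large. We write $x\lesssim y$ for $x\le cy$, and $x\lessapprox y$ for $x\le\exp(c\ell^{5/8})y$, with constants that are uniform over $\mathcal P$, $h$, $t$ and $v$. A bound holds \emph{with high probability} (w.h.p.) if its failure probability can be made smaller than any prescribed power of $1/n$ by enlarging the constants. Since $nh\ge\Lambda_n$,
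\begin{equation}\label{small}
x\lessapprox1/h\quad\text{implies}\quad x\le\ell^{-10}\sqrt{n/h}.
\end{equation}

Let $p=2\ell$, and let $|\cdot|$ denote the Euclidean norm of a vector. By Markov's inequality, $|Z|\lesssim\|Z\|_{L^p}$ w.h.p. We use three standard inequalities.
\begin{itemize}
\item[(I1)] If $\xi_i\in[0,b]$ are independent, then $\|\sum\xi_i\|_{L^p}\lesssim\sum\E\xi_i+pb$. This follows from Bernstein's inequality.
\item[(I2)] If $\xi_i$ are independent random vectors, then $\|\sum(\xi_i-\E\xi_i)\|_{L^p}\le2\sqrt p\,\|(\sum|\xi_i|^2)^{1/2}\|_{L^p}$. This follows from symmetrization and the Khintchine--Kahane inequality.
\item[(I3)] If a martingale $Z$ starts at zero and has jumps bounded by $b$, then
\[
\PP\Big(\sup_t|Z_t|\ge x,\ \langle Z\rangle_\infty\le w\Big)\le2\exp\Big\{-\frac{x^2}{2(w+bx)}\Big\};
\]
see \citet[Lemma 2.1]{vdG}.
\end{itemize}

Fix an arm $a$ and drop its index. For subjects with $A_i\ne a$, set $C_i=0$ and draw an unobserved pair $(T_i,V_i)$ from $f(\cdot,\cdot|X_i)$. Then $C_i$ is independent of $(T_i,V_i)$ given $X_i$, with survival function $G(\cdot,X_i)$. Until the end of the proof of Proposition \ref{prop:oracle}, we condition on $X_1,\dots,X_n$. All bounds are uniform in their values. Fix $v$ and $j_0\in\{0,1\}$, and put
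\[
g_i=T_i^{j_0}K_h(V_i-v),\qquad\bg=(g_i)_{i\le n}.
\]

We may assume that $\nu$ has no atoms. To see this, open each atom $t$ into an interval of length $\nu\{t\}$ and spread its mass uniformly over that interval. Place each subject censored at $t$ uniformly in the interval. The resulting order of exits is the one given by random tie-breaking, and the weights depend on time only through this order. The $g_i$ keep their original values. An event $\{T\ge t\}$ on the new clock is almost surely an event of the same form on the old one.

The censoring hazard with respect to $\nu$ is $\lambda=\phi/G$, and $\|\lambda(t,\cdot)\|_\alpha\lesssim1$. Write $\lambda_i=\lambda(t,X_i)$ and $\bla=(\lambda_i)$, and let
\[
R_i(t)=I\{\min(T_i,C_i)\ge t\},\qquad N_i(t)=I(C_i\le t,\ C_i<T_i).
\]
The processes $\widetilde N_i=N_i-\int R_i\lambda_i\,d\nu$ are orthogonal martingales for the filtration generated by the censoring history and by all pairs $(T_i,V_i)$. Their predictable variations are $\int R_i\lambda_i\,d\nu$. The true weight process
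\[
W_i^*(t)=\{1-N_i(t)\}/G(t\wedge T_i,X_i)
\]
satisfies $dW_i^*=-W_i^*(t-)\,d\widetilde N_i$.

Steps 1 and 2 and formula \eqref{D} define $\cL(t)$ and $D(t)$ at every $t$, from the risk set $\cR=\{i:R_i(t)=1\}$ and the weights $W_l(t-)$. Let $\zeta$ be the first time at which some $|W_l|$ exceeds $\ell$. In the analysis, $D(t)$ and all stochastic integrands are set to zero for $t>\zeta$. Let $D^\circ$ be the off-diagonal part of $D$, and let $\bmu=D^\top\bla$.

\subsection*{The weights}

\begin{lemma}\label{lem:matrix}
The following statements hold for $t\le\zeta$.
\begin{itemize}
\item[(a)] Each column of $D^\circ$ has Euclidean norm $\lesssim\ell^{-5}$. The absolute row and column sums of $D^\circ$, and hence its operator norm, are at most $\ell^{O(1)}$.
\item[(b)] $\sum_l|z_{lj}|\le\ell^{O(1)}$ for every $j$. If $l$ is served in a cube of side $\delta$, then $|\by_l^\top\bla|\le\ell^{O(1)}\delta^\alpha$.
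\item[(c)] $|\mu_j-W_j(t-)\lambda_jI(j\in\cL)|\le\ell^{-5}$ for every $j$.
\item[(d)] $|\cL|\lessapprox1$. When Step 2 reaches a level other than $J$, each cube of that level contains $\lessapprox1$ members of the pool.
\end{itemize}
\end{lemma}

\noindent{\it Proof.} A block has at most $2kr$ donors, so each round at least halves its group. A subject therefore belongs to $O(J\ell)=O(\ell^2)$ blocks.

A block contributes $\sum_lW_l(\by_l\bz_l^\top-\be_l\be_l^\top)$ to $D^\circ$, where the sum is over its served members. Donor coordinates of $\by_l$ and $\bz_l$ are at most $1/k$ in absolute value. This contribution thus has at most $8kr$ nonzero rows and columns, and entries at most $8r\ell/k$ in absolute value. Hence a column of $D^\circ$ has norm $\lesssim\ell^2\sqrt{kr}\cdot r\ell/k=\ell^{-5}$, and the absolute row and column sums are $\lesssim\ell^3r^2$. This proves (a).

Similarly, $\sum_l|z_{lj}|\lesssim\ell^2r$. The vector $\by_l$ has absolute sum at most $1+r$ and annihilates the Taylor polynomial of $\lambda(t,\cdot)$ on the cube. This proves (b). Part (c) follows from $\bmu=\sum_lW_l(\by_l^\top\bla)\bz_l$ and $\delta\le2^{-\sqrt\ell}$.

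The constant $1/n$ belongs to $\mathcal S_B$, and $I_B\in\mathcal E_B$. So $1/n\le\bar s_{B,i}\le\ell^{d+2}(n+1)$. There are thus $O(\ell)$ labels and $\{O(\ell)\}^J\lessapprox1$ types. After a level is finished, each of its groups has fewer than $4kr$ members. The unit cube, and each cube of level less than $J$, splits into $2^{d\lceil\sqrt\ell\rceil}\lessapprox1$ cubes of the next finer level. This proves (d).\done

\begin{lemma}\label{lem:weights}
Let $\omega_j=\nu\{t:j\in\cL(t)\}$. W.h.p., $\zeta=\infty$, $\sum_j\omega_j\lessapprox1$, and
\[
\sup_t|W_j(t)-W_j^*(t)|\lesssim\ell^{-4}+\omega_j\qquad\text{for all }j .
\]
\end{lemma}

\noindent{\it Proof.} Write $G_j=G(t,X_j)$, so that $dG_j=-G_j\lambda_j\,d\nu$. For $t\le\zeta$, and before $j$ exits, we have $dW_j=-\sum_{i\ne j}D_{ij}\,dN_i$. Since $D_{jj}=W_j(t-)$,
\[
d(G_jW_j)=-G_j\sum_iD^\circ_{ij}\,d\widetilde N_i-G_j\mu_j\,d\nu .
\]
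By Lemma \ref{lem:matrix}(a), the martingale on the right has jumps $\lesssim\ell^{-5}$ and predictable variation $\lesssim\ell^{-10}$. By (I3), it is $O(\ell^{-4})$ for all $t$ and $j$, w.h.p. Lemma \ref{lem:matrix}(c) then gives
\[
G_jW_j(t)=1+O(\ell^{-4})-\int_0^tG_jW_j\lambda_jI(j\in\cL)\,d\nu .
\]
Gronwall's inequality yields $|W_j|\lesssim1$, and then $|G_jW_j-1|\lesssim\ell^{-4}+\omega_j$. After a failure both $W_j$ and $W_j^*$ stay constant, and after censoring both vanish. The bounds include $t=\zeta$, so $\zeta=\infty$. Finally, $\sum_j\omega_j=\int|\cL(t)|\,d\nu\lessapprox1$.\done

\subsection*{The expected contribution of a survivor}

In the next three lemmas $t$ is fixed. Put
\[
S(x)=\PP(T\ge t\mid X=x),\qquad F(x)=\E\{T^{j_0}K_h(V-v)I(T\ge t)\mid X=x\}.
\]
Write $S_i=S(X_i)$, $m_i=R_i(t)F(X_i)/S_i$ with $0/0=0$, and $\bm=(m_i)$. The $m_i$ are independent, and $S_i/M\le\E R_i(t)\le S_i$. Given the history of exits before $t$, the matrix $D(t)$ is fixed, and the $g_i$ with $i\in\cR$ are independent with means $m_i$.

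\begin{lemma}\label{lem:m}
(a) $\|S\|_\beta+\|F\|_\beta\lesssim1$ and $|F|\lesssim\min(S^\kappa,S/h)$.

(b) $\|\bg\|_{L^p}\lesssim\sqrt{n/h}$ and $\|\bm\|_{L^p}\lesssim\Lambda_n^{-\kappa/4}\sqrt{n/h}$.

(c) For each deterministic $\epsilon>0$, w.h.p.\ $\sum_{i:S_i<\epsilon}|m_i|\lesssim n\epsilon^\kappa+\ell/h$. On this event, every set $E$ of $\lessapprox n\epsilon$ subjects satisfies $\sum_{i\in E}|m_i|\lessapprox n\epsilon^\kappa+1/h$.
\end{lemma}

\noindent{\it Proof.} (a) The H\"older bounds follow by integrating Condition 2, and $|F|\lesssim S/h$ is immediate. Let $\varphi$ be the subdensity of $V$ on $\{T\ge t\}$ given $X=x$. Then $\varphi\ge0$, $\int\varphi=S(x)$ and $\|\varphi\|_\gamma\le M$. On an interval of length $b\le1$, $\varphi$ is within $O(b^\gamma)$ of a polynomial of fixed degree. The maximum modulus of that polynomial is at most a constant times its mean modulus. Hence $\sup\varphi\lesssim S(x)/b+b^\gamma$. Taking $b=S(x)^{1/(\gamma+1)}$ gives $|F|\lesssim S^\kappa$.

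(b) We have $\E g_i^2\lesssim1/h$ and $|g_i|+|m_i|\lesssim1/h$. Treating $S_i\le h^{1/2}$ and $S_i>h^{1/2}$ separately gives
\[
\E m_i^2\lesssim\min(S_i^\kappa/h,\,1/S_i)\le h^{\kappa/2-1}.
\]
Now apply (I1) to $\sum g_i^2$ and $\sum m_i^2$, and use Condition 3.

(c) The first bound follows from (I1) and $\E|m_i|\lesssim S_i^\kappa$. For the second, note that $|m_i|\lesssim\epsilon^{\kappa-1}$ when $S_i\ge\epsilon$.\done

Put $\delta_*=n^{-1/(d+\beta)}$ and $\eta=\delta_*^\beta$. Then $n\eta=\delta_*^{-d}$ and $\delta_*^\alpha\eta^\kappa=n^{-\rho}$. Call a cube $B$ of side $\delta$ \emph{light} if $\delta\le\delta_*$ and $|I_B|\delta^\beta\le1$, and \emph{heavy} otherwise. Subcubes of light cubes are light. All cubes of level $J$ are light, and all cubes of level 1 are heavy. A heavy cube of side at most $\delta_*$ contains more than $1/\eta$ subjects. Hence
\begin{equation}\label{heavy}
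\#\{\text{heavy cubes of side }\delta\}\le\max(\delta,\delta_*)^{-d}.
\end{equation}
The maximal light cubes partition $[0,1]^d$. Each has a heavy parent, so there are $\lessapprox n\eta$ of them.

\begin{lemma}\label{lem:approx}
W.h.p.\ there are numbers $\psi_i$, $i\in\cR$, with
\[
\sum_{i\in\cR}|m_i-\psi_i|\lessapprox n\eta^\kappa+1/h,
\]
such that, for the subjects of any one type in any one light cube, the $\psi_i$ are the values at $X_i$ of a single polynomial in $\Pi$.
\end{lemma}

\noindent{\it Proof.} The family $\mathcal E_B$ has VC dimension at most $\dim\Pi_0\lesssim\ell^d$, so $\log|\mathcal E_B|\lesssim\ell^{d+1}$ by Sauer's lemma. At most $nJ$ cubes contain subjects. Chernoff's inequalities and a union bound show that w.h.p., for all $B$ and all $E\in\mathcal E_B$,
\begin{equation}\label{chern}
\frac1{2M}\sum_{i\in E}S_i-O(\ell^{d+1})\le|E\cap\cR|\le2\sum_{i\in E}S_i+O(\ell^{d+1}).
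\end{equation}
We work on this event.

Let $B$ be a maximal light cube with side $\delta$. By Lemma \ref{lem:m}(a) and Taylor's theorem, there are $s,\pi\in\Pi_0$ such that, on $B$,
\[
0\le s-S\lesssim\delta^\beta\le\eta,\qquad|F-\pi|\lesssim\eta .
\]
Write $s_i=s(X_i)$. Since $|I_B|\delta^\beta\le1$, the left side of \eqref{chern} shows that $s$ satisfies \eqref{feas}. Thus $s_i\le\bar s_{B,i}$ for all $i\in I_B$.

We next obtain a reverse inequality for most subjects at risk. Let $s^*$ be the average of the elements of a spanner of $\mathcal S_B$. By convexity $s^*\in\mathcal S_B$, and by nonnegativity $\bar s_{B,i}\le(\dim\Pi_0)s_i^*$. The set
\[
E_B=\{i\in I_B:s_i^*>4\ell^{d+2}s_i\}
\]
belongs to $\mathcal E_B$. Applying \eqref{feas} to $s^*$ gives $4\sum_{i\in E_B}s_i\le1+|E_B\cap\cR|$. Since $S_i\le s_i$, the right side of \eqref{chern} then yields $|E_B\cap\cR|\lesssim\ell^{d+1}$. For $i\in I_B\setminus E_B$, we have $s_i\gtrsim\ell^{-2d-2}\bar s_{B,i}$.

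For the subjects at risk whose label in $B$ is $\log_2b$, let $\psi_i=\psi(X_i)$, where
\[
\psi=\frac{\pi}{s+\eta}\bigg\{1-\Big(1-\frac{s+\eta}{b+\eta}\Big)^{\ell^{2d+4}}\bigg\}.
\]
This is a polynomial of degree at most $\ell^{2d+5}$. A type determines the label in $B$, and every light cube lies in a maximal one. So the $\psi_i$ have the required structure.

For these subjects, $(s_i+\eta)/(b+\eta)$ lies in $(0,1]$, and it is $\gtrsim\ell^{-2d-2}$ if $i\notin E_B$. Also, on $B$,
\[
\frac{|\pi|}{s+\eta}\lesssim\frac{S^\kappa+\eta}{S+\eta}\lesssim\eta^{\kappa-1}.
\]
Consequently,
\begin{equation}\label{ap1}
\Big|\psi_i-\frac{\pi(X_i)}{s_i+\eta}\Big|\lesssim\eta^{\kappa-1}\{I(i\in E_B)+n^{-1}\}.
\end{equation}
Where $S\ge\eta$, we have
\[
\Big|\frac FS-\frac\pi{s+\eta}\Big|\lesssim\frac{S^{\kappa-1}\eta+\eta}{S+\eta}\lesssim\frac{\eta^\kappa}{S+\eta}.
\]
Where $S<\eta$, we bound the two ratios separately. Thus, for $i\in\cR\cap I_B$,
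\begin{equation}\label{ap2}
\Big|m_i-\frac{\pi(X_i)}{s_i+\eta}\Big|\lesssim\frac{\eta^\kappa}{S_i+\eta}+|m_i|I(S_i<\eta).
\end{equation}

Now sum over all maximal light cubes. The sets $E_B\cap\cR$ contain $\lessapprox n\eta$ subjects in total, and $1/\eta\le n$. So the terms \eqref{ap1} add up to $\lessapprox n\eta^\kappa$. By (I1), $\sum_iR_i(t)/(S_i+\eta)\lesssim n+\ell/\eta\lesssim n\ell$ w.h.p. Together with Lemma \ref{lem:m}(c), this shows that the terms \eqref{ap2} add up to $\lessapprox n\eta^\kappa+1/h$.\done

\begin{lemma}\label{lem:drift}
W.h.p., $|\bmu^\top\bm|\lessapprox n^{1-\min(\rho,\kappa)}+1/h$.
\end{lemma}

\noindent{\it Proof.} We may assume $t\le\zeta$. Then $|W_l(t-)|\le\ell$ and
\[
\bmu^\top\bm=\sum_{l\in\cR}W_l(t-)\,(\by_l^\top\bla)\,(\bz_l^\top\bm).
\]
We split the sum into three parts and use Lemma \ref{lem:matrix}(b).

If $l$ is served in a light cube, then $\bz_l$ annihilates $(\psi_i)$. By Lemma \ref{lem:approx}, these terms contribute $\lessapprox\delta_*^\alpha(n\eta^\kappa+1/h)\le n^{1-\rho}+1/h$.

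Consider next the subjects served in heavy cubes of side $\delta$. Put $\bar\delta=\max(\delta,\delta_*)$ and $\epsilon=1/(n\bar\delta^d)$. By \eqref{heavy} and Lemma \ref{lem:matrix}(d), their vectors $\bz_l$ are all supported on one set of $\lessapprox n\epsilon$ subjects. By Lemma \ref{lem:m}(c), they contribute
\[
\lessapprox n\,\bar\delta^\alpha(n\bar\delta^d)^{-\kappa}+1/h .
\]
The function $\bar\delta^\alpha(n\bar\delta^d)^{-\kappa}$ is monotone on $[\delta_*,1]$, with endpoint values $n^{-\rho}$ and $n^{-\kappa}$. There are $J\lessapprox1$ levels, so this part obeys the claimed bound.

Finally, $|\cL|\lessapprox1$. Lemma \ref{lem:m}(c) with $\epsilon=1/n$ shows that $\cL$ contributes $\lessapprox n^{1-\kappa}+1/h$.\done

\subsection*{Upper bounds}

\noindent{\it Proof of Proposition \ref{prop:oracle}.} Step 3 gives $d(\sum_jW_jg_j)=-\sum_i(D\bg)_i\,dN_i$. On $\{\zeta=\infty\}$, the final weights therefore satisfy
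\[
\sum_i(W_i^*-W_i)g_i=\mathrm{I}+\mathrm{II}+\mathrm{III},
\]
where
\begin{gather*}
\mathrm{I}=\sum_i\int\big\{(W_i-W_i^*)(t-)\,g_i+(D^\circ\bg)_i\big\}\,d\widetilde N_i,\\
\mathrm{II}=\int\bmu^\top(\bg-\bm)\,d\nu,\qquad\mathrm{III}=\int\bmu^\top\bm\,d\nu .
\end{gather*}

We begin with $\mathrm I$. Lemmas \ref{lem:weights} and \ref{lem:m}(b), the bound $\omega_i\le1$ and \eqref{small} give, w.h.p.,
\begin{equation}\label{wl2}
\sum_i\sup_t|W_i(t)-W_i^*(t)|^2g_i^2\lesssim\ell^{-8}n/h .
\end{equation}
For fixed $t$, apply (I2) conditionally on the history of exits before $t$, with $\xi_j=g_jD^\circ\be_j$. Lemmas \ref{lem:matrix}(a) and \ref{lem:m}(b) give
\[
\|D^\circ\bg\|_{L^p}\lesssim\ell^{O(1)}\|\bm\|_{L^p}+\ell^{-9/2}\|\bg\|_{L^p}\lesssim\ell^{-4}\sqrt{n/h}.
\]
By Minkowski's inequality, the same bound holds for the $L^p$ norm of $(\int|D^\circ\bg|^2d\nu)^{1/2}$. The martingale in $\mathrm I$ thus has predictable variation $\lesssim\ell^{-8}n/h$ w.h.p. Its jumps are at most $\ell^{O(1)}/h$. By (I3) and \eqref{small}, $|\mathrm I|\lesssim\ell^{-7/2}\sqrt{n/h}$ w.h.p.

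For $\mathrm{II}$, apply (I2) in the same way with $\xi_j=\mu_jg_j$. Lemma \ref{lem:matrix}(c),(d) and \eqref{small} give $\|\bmu^\top(\bg-\bm)\|_{L^p}\lesssim\ell^{-4}\sqrt{n/h}$ for each $t$. Hence $|\mathrm{II}|\lesssim\ell^{-4}\sqrt{n/h}$ w.h.p.

For $\mathrm{III}$, we always have $|\bmu^\top\bm|\le n^3$. By Fubini's theorem and Markov's inequality, the set of $t$ at which the bound of Lemma \ref{lem:drift} fails has $\nu$-measure at most $n^{-3}$ w.h.p. Hence $|\mathrm{III}|\lessapprox n^{1-\min(\rho,\kappa)}+1/h$ w.h.p.

After division by $n$, each of the three bounds is of smaller order than the bound in the proposition. They hold simultaneously on a grid of $v$ with mesh $n^{-3}$. The weights are bounded w.h.p., so $\widehat q_{aj}-q^*_{aj}$ has Lipschitz constant $\lesssim h^{-2}\le n^2$. Passing from the grid to the interval costs $O(1/n)$, which is also negligible.\done

\noindent{\it Proof of Theorem \ref{thm:rate}.} By Condition 1, $\E q^*_{aj}(v)=\int K_h(u-v)q_{aj}(u)\,du$. Since $\|q_{aj}\|_\gamma\le M$, this differs from $q_{aj}(v)$ by at most $Mh^\gamma\int|K|$.

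The summands of $q^*_{aj}(v)$ are independent, are bounded by $M\sup|K|/h$, and have variance at most $M^2h^{-1}\int K^2$. Bernstein's inequality on the same grid shows that $\|q^*_{aj}-\E q^*_{aj}\|_\infty\le c\sqrt{\log n/(nh)}$ for all $a$ and $j$, with probability at least $1-n^{-3}$. Here $c$ depends only on $M$ and $K$.

Since $\kappa>\gamma/(2\gamma+1)$,
\[
\Lambda_nn^{-\kappa}\le n^{-\gamma/(2\gamma+1)}\le h^\gamma+(nh)^{-1/2}.
\]
Proposition \ref{prop:oracle} now gives a bound of the stated form for each $\|\widehat q_{aj}-q_{aj}\|_\infty$. This bound tends to zero, so $\widehat q_{a0}\ge1/(2M)$. It follows that
\[
|\widehat\tau_a-\tau_a|\le2M\big(|\widehat q_{a1}-q_{a1}|+|\widehat q_{a0}-q_{a0}|\big),
\]
which proves the theorem.\done

\noindent{\it Proof of Theorem \ref{thm:clt}.} The bias bound in the preceding proof gives $b_h(v)=O(h^\gamma)$. The assumptions imply $\sqrt{nh}\,\Lambda_nn^{-\min(\rho,\kappa)}\to0$. Since $0<\tau_a(v)<1$, clipping is inactive with probability tending to one. By Proposition \ref{prop:oracle},
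\[
\widehat q_{a0}(v)\{\widehat\tau_a(v)-\tau_{a,h}(v)\}=\frac1n\sum_i\xi_{ai}+o_p\{(nh)^{-1/2}\},
\]
where
\[
\xi_{ai}=\frac{I(A_i=a)\Delta_i}{G_a(Y_i,X_i)}\{Y_i-\tau_{a,h}(v)\}K_h(V_i-v).
\]
The pairs $(\xi_{0i},\xi_{1i})$ are independent, centered and bounded by $O(1/h)$, and $\xi_{0i}\xi_{1i}=0$. Continuity of $f_a$ in $v$ gives $h\sum_a\E\xi_{ai}^2/q_{a0}(v)^2\to\sigma^2(v)$. Lindeberg's condition holds because $nh\to\infty$, and Slutsky's lemma gives the limit.

By \eqref{wl2} with $j_0=0$, replacing $W_{ai}$ by the true weights in the inner sum of $\widehat\sigma^2(v)$ changes $\widehat\sigma(v)$ by $o_p(1)$. So does replacing $\widehat q_{a0}$ and $\widehat\tau_a$ by $q_{a0}$ and $\tau_{a,h}$. The resulting average has mean tending to $\sigma^2(v)$ and variance $O\{(nh)^{-1}\}$.\done

\noindent{\it Proof of Proposition \ref{prop:adapt}.} Write $e(h)=\sqrt{\log n/(nh)}$. Let $h_0$ be the largest integer power of 2 with $h_0^\gamma+\Lambda_nn^{-\rho}\le e(h_0)$. For large $n$, $h_0\in\mathcal H$, and $e(h_0)$ has the order stated in the proposition.

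With probability at least $1-1/n$, Theorem \ref{thm:rate} holds for all $h\in\mathcal H$. Then $\|\widehat\tau^h-\tau\|_\infty\le2c_1e(h)$ for all $h\le h_0$ in $\mathcal H$. Hence $\widehat h\ge h_0$ and $\|\widehat\tau^{\widehat h}-\tau\|_\infty\le(c_2+2c_1)e(h_0)$. On the remaining event the loss is at most 2.\done

\subsection*{Lower bound}

\noindent{\it Proof of Theorem \ref{thm:lower}.} Put $\delta=1/\lceil n^{1/(d+\beta)}\rceil$ and partition $[0,1]^d$ into cubes $B$ of side $\delta$. Let $X$ be uniform on the union of the concentric cubes of side $\delta/2$, and let $A$ be an independent fair coin. In arm 0, let $(T,V)$ be uniform and uncensored. Let $\chi$ be a smooth density supported in $[-1,1]$ with $\chi(0)>0$. It suffices to prove each of the two terms separately.

For the first term, use no censoring and take $b=(\log n/n)^{1/(2\gamma+1)}$. Compare $f_1=1$ with the alternatives
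\[
f_1(t,v|x)=1+cb^\gamma\chi\{(v-v_j)/b\}(2t-1),
\]
where the points $v_j\in[b_L,b_U]$ are $2b$ apart and number $\asymp1/b$. For small $c$ these laws belong to $\mathcal P$. Their targets are $\gtrsim cb^\gamma$ apart. The Kullback--Leibler divergence of each sample law from that under $f_1=1$ is $\lesssim c^2nb^{2\gamma+1}=c^2\log n$. For small $c$, Fano's lemma \citep[Chapter 2]{Tsy} gives $\mathfrak R_n\gtrsim b^\gamma$.

For the second term, reset the notation as follows:
\[
L=\lceil2\sqrt{\log n}\rceil,\quad\epsilon=\delta^\alpha e^{-L},\quad\eta=\delta^\beta e^{-L},\quad\xi=\epsilon e^{-8L},\quad b=\delta^{\beta/(\gamma+1)}.
\]
We build a family with $L$ periods of censoring whose observed law is affine in a parameter $\theta$. Its probability of escaping censoring will alternate between two values as $\theta$ runs through $0,1/L,\dots,1$.

\medskip\noindent\emph{Step 1: an alternating rational function.} Let $a_j=3-j/L$ for $1\le j\le L$, and $P(\theta)=\prod_j(\theta+a_j)$. Let $Q$ be the polynomial of degree at most $L$ with $Q(l/L)=P(l/L)I(l\text{ odd})$ for $0\le l\le L$. By Lagrange's formula, on $[-4,1]$,
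\[
|Q|\le4^L\sum_{l=0}^L\frac{(5L)^L}{l!\,(L-l)!}\le(40e)^L .
\]
At the two points $-a_j\pm\epsilon$, the polynomial $P$ has opposite signs, and
\[
|P|\ge\epsilon\,\frac{(j-1)!\,(L-j)!}{(2L)^{L-1}}\ge\epsilon(4e)^{-L}>\xi(40e)^L .
\]
Hence $P+\xi Q$ has $L$ distinct roots $-a_j'$ with $|a_j'-a_j|<\epsilon$. It is therefore a constant multiple of $\prod_j(\theta+a_j')$.

For $\theta\in[0,1]$ and $1\le j\le L$, define
\[
u_j=\theta+a_j,\qquad w_j=(1-\epsilon)(\theta+a_j'),\qquad\Gamma_j=\prod_{i=1}^j\frac{w_i}{u_i},
\]
and put $w_0=5$, $u_{L+1}=1$ and $\Gamma_0=1$. Then $0\le u_j-w_j\le5\epsilon$ for $1\le j\le L$. It follows that $w_j\ge u_{j+1}$ for $0\le j\le L$, and that $1\ge\Gamma_1\ge\dots\ge\Gamma_L\ge1-3L\epsilon$. Moreover, $\Gamma_L$ is a constant multiple of $1+\xi Q/P$. So, for a constant $\Gamma$,
\begin{equation}\label{alt}
\Gamma_L(l/L)=\Gamma\{1+\xi I(l\text{ odd})\},\qquad0\le l\le L .
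\end{equation}

\noindent\emph{Step 2: the law within a cube.} Divide $(1/2,1)$ into equal consecutive intervals $I_0,\dots,I_{2L}$. A time drawn from one of them has a density obtained by rescaling $\chi$ to that interval. Given $\theta$, generate $(T,V)$ in arm 1 from the following mixture, with $T$ and $V$ independent within each component.
\begin{itemize}
\item With probability $1-5\eta$, $T$ has a fixed smooth density, supported in $(0,1/2)$ and bounded by 3, and $V$ is uniform.
\item With probability $\eta(w_j-u_{j+1})/\Gamma_j$, for $0\le j\le L$, $T$ is drawn from $I_{2j}$ and $V$ is uniform.
\item With probability $z=\eta/\Gamma_L$, $T$ is drawn from $I_{2L}$ and $V$ has density $b^{-1}\chi\{(v-b_L)/b\}$. We call this component the spike.
\end{itemize}
The probabilities sum to one because $w_j/\Gamma_j=u_j/\Gamma_{j-1}$. Independently, draw $C$ from $I_{2j-1}$ with probability $\Gamma_{j-1}-\Gamma_j$ for $1\le j\le L$, and let $C=1$ otherwise.

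The observed outcomes after time $1/2$ then have these probabilities:
\[
\begin{array}{ll}
\text{failure in $I_{2j}$ with a uniform mark:}&\eta(w_j-u_{j+1}),\\
\text{failure from the spike:}&\eta,\\
\text{censoring in $I_{2j-1}$:}&\eta(u_j-w_j).
\end{array}
\]
Thus the density of an observation is affine in $\theta$. It depends on $\theta$ only when $A=1$ and $Y>1/2$, and we call such an observation \emph{late}. The probability of being late is $5\eta/2$ for every $\theta$.

\medskip\noindent\emph{Step 3: two priors on $\mathcal P$.} Under the even prior, the cubes receive independent parameters $\theta_B$, equal to $l/L$ with probability $2^{1-L}\binom Ll$ for even $l$. The odd prior is the same with odd $l$. The $L$th finite difference of a polynomial of degree less than $L$ vanishes. So such a polynomial in $\theta_B$ has the same mean under both priors.

Take a smooth nonnegative partition of unity $\{\varphi_B\}$ with bounded overlap, such that $\varphi_B=1$ on the inner cube of $B$ and its derivatives of order $j$ are $O(\delta^{-j})$. At $x$, mix the laws of $(T,V)$ for the parameters $\theta_B$ with weights $\varphi_B(x)$. Do the same, independently, for $C$.

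By \eqref{alt}, under either prior the spike has the same mass $z$ in every cube. Its density is therefore constant in $x$, and its $\gamma$-norm in $v$ is $\lesssim L\eta b^{-1-\gamma}=Le^{-L}$. The other components after time $1/2$ are constant in $v$, with $\beta$-norm in $x$ of order at most $L\eta\delta^{-\beta}=Le^{-L}$. The censoring density has $\alpha$-norm $\lesssim L\epsilon\delta^{-\alpha}=Le^{-L}$. Also $G_a\ge1/4$ and $q_{a0}\ge1/2$. Take $\nu_a$ to be the average of Lebesgue measure and the point mass at zero. Then both priors are supported on $\mathcal P$ for large $n$.

\medskip\noindent\emph{Step 4: the mixtures are close.} The likelihood is a product over cubes. The factor for $B$ is a polynomial in $\theta_B$ whose degree is at most the number of late observations in $B$. The two mixture densities thus agree unless some cube has at least $L$ late observations. Since $n\delta^{d+\beta}\le1$, their total variation distance is at most
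\[
\delta^{-d}(5n\eta\delta^d)^L\le2^dn\,(5e^{-L})^L\longrightarrow0 .
\]

\noindent\emph{Step 5: the targets are far apart.} Let $t_*$ be the mean of a time drawn from $I_{2L}$. The spike vanishes at $b_U$, so
\[
\tau_1(b_L)=(1-\varpi)\tau_1(b_U)+\varpi t_*,\qquad\text{where}\quad\frac{\varpi}{1-\varpi}=\frac{\chi(0)}{b}\cdot\frac{z}{1-z}.
\]
For large $n$, we have $t_*-\tau_1(b_U)\ge1/4$, and $\varpi\asymp\eta/b\to0$. Take any law in the support of the even prior and any law in the support of the odd prior, and mark the latter with a tilde. By \eqref{alt}, $z=(1+\xi)\widetilde z$, so $\varpi-\widetilde\varpi\gtrsim\xi\eta/b$. On the other hand,
\[
(\varpi-\widetilde\varpi)\{t_*-\tau_1(b_U)\}=(\tau_1-\widetilde\tau_1)(b_L)-(1-\widetilde\varpi)(\tau_1-\widetilde\tau_1)(b_U).
\]
Arm 0 is the same under both laws. Hence
\[
\|\tau-\widetilde\tau\|_\infty\gtrsim\xi\eta/b=\delta^{\alpha+\kappa\beta}e^{-10L}\gtrsim n^{-\rho}e^{-20\sqrt{\log n}} .
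\]
An estimate whose error is less than half this separation identifies the prior. By Step 4, any estimator fails to do so with probability at least $1/2-o(1)$ under one of the two mixtures. This proves the second term.\done

\end{document}
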